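# Sharp Logarithmic Cost of Consensus by Adapting Nonnegative Edge Weights in Undirected High-order Multiagent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the smallest quadratic cost that adaptation of interaction weights can guarantee. Identical stabilizable linear agents are coupled through symmetric nonnegative weights and a gain matrix that is independent of their number $N$. The cost is the state error among all agents plus the control energy, relative to the squared initial disagreement, in the worst case over initial states and connected undirected topologies. On fixed topologies, its optimal order is $\sqrt{\ln N}$ for neutrally stable agents and $\ln N$ for unstable agents, while constant weights cost at least order $N$. The lower bounds cover every weight law, including centralized and noncausal ones. The upper bounds are attained by a local ramp law. Under dwell-time switching, order $\ln N$ remains attainable, and every causal law for single integrators costs at least order $\ln N/\ln\ln N$. The $\ln N$ design uses bounds on $N$ and on the dwell time. Completely distributed versions, whose weights are unbounded, attain $\sqrt{\ln N}$ for neutrally stable agents on fixed topologies and $(\ln N)^{1+\epsilon}$ in general, for any prescribed $\epsilon>0$. The switching design extends to Lipschitz nonlinear agents under a Riccati inequality.

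## I. Introduction

In flocking, formation control and synchronization, agents must agree quickly and with limited control energy. Guaranteed-cost consensus expresses both requirements by a quadratic index. When the index counts the errors between all pairs of agents, the natural benchmark is the complete graph, on which the cost per unit of squared initial disagreement does not grow with the network.

Cao and Ren [2] showed that linear quadratic optimal consensus of first-order agents leads to a complete graph. For sparse graphs, the guaranteed-cost designs in [3], [4] use the extreme nonzero Laplacian eigenvalues or bounds on them, and constant edge weights were optimized for energy in [5]. Adaptive weights remove the need for such spectral information [6].

Xi, Wang, Liu and Wang [1] combined adaptive weights with an all-pairs performance index under switching topologies; see also [7]. Their analysis adds a multiple of the complete-graph Laplacian to the actual one, and their protocol restarts the weight of each new link. However, their cost bound contains an integral along the closed-loop trajectory, so it is not known in advance, and control energy is not counted. They name given cost budgets as future work. Three questions arise: (i) How closely can adaptive weights make a sparse network imitate the complete graph? (ii) Can a local law reach this limit? (iii) Does switching change the limit?

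The current paper answers these questions for symmetric nonnegative weights and a gain matrix independent of $N$. The table gives the optimal worst-case order of the normalized cost over connected undirected topologies. In the last column, laws are causal and the dwell time is fixed.

| Agents | Fixed topologies | Switching topologies |
|---|---|---|
| Hurwitz | bounded | bounded |
| Neutrally stable | $\Theta(\sqrt{\ln N})$ | $O(\ln N)$, and $\Omega(\ln N/\ln\ln N)$ for single integrators |
| Unstable | $\Theta(\ln N)$ | $\Theta(\ln N)$ |

In the last two rows, constant weights and the adaptive law of [1] cost at least order $N$.

Compared with related works, the results have three new features. Firstly, the limitations in [8], [9] concern time-invariant linear feedback, and the convergence-time bound in [10] concerns smooth scalar averaging rules. The present lower bounds assume no smoothness, locality or bound on the weights. They contrast with [11], where time-varying weights without sign or symmetry constraints realize any linear map of positive determinant. Secondly, the closest mathematical result is the $\sqrt{\ln(\text{condition number})}$ law for the length of the gradient flow of a fixed quadratic function [12]. That setting corresponds to first-order agents with one common time-varying gain. Here every edge is controlled separately, the agents have arbitrary order, and the graph may switch. Thirdly, the upper bounds are known before the system runs.

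Several ingredients are borrowed. The index, the Riccati inequalities and the restarting of new links come from [1]. The degree normalization is that of Metropolis weights [13], and growing gains are familiar from prescribed-time consensus [14]. The lower bound adapts the maximal-function approach to mixing estimates [15], and its initial state is a bounded martingale of large variation in the spirit of [16].

Section II states the problem. Section III gives the protocol and the lower bounds. Section IV treats Lipschitz nonlinear agents. Section V presents two examples, and Section VI concludes.

*Notations:* $\|\cdot\|$ and $\|\cdot\|_1$ are the two norm and the one norm, $e_k$ is the $k$th unit vector, and $\otimes$ is the Kronecker product. Positive constants $c,C$ may change from line to line. They may depend on the agent model, $Q$, $K$, $T_d$ and the design data $\gamma,R,P,\kappa$. They never depend on $N$, the topologies, the weights or the initial state.

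## II. Problem description

### A. Modeling the topologies

There are $N\ge3$ agents. The topology $G_{\sigma(t)}$ is an undirected connected graph at each time. It is piecewise constant and right continuous, and its switching instants are at least $T_d>0$ apart. Agent $i$ has neighbor set $\mathcal N_i(t)$ and degree $d_i(t)$. Each edge carries a locally integrable weight $w_{ik}(t)=w_{ki}(t)\ge0$. The weighted Laplacian is $L_w(t)$, with eigenvalues $0=\lambda_1\le\lambda_2\le\dots\le\lambda_N$.

If all edge weights are at least $\underline w$, then
$$\lambda_2\ge \underline w/N^2.\tag{1}$$
Indeed, a unit vector with zero sum has two entries that differ by at least $N^{-1/2}$. The Cauchy–Schwarz inequality along a path joining them gives (1).

### B. Describing guaranteed-cost consensualization

The agents and the protocol are
$$\dot x_i=Ax_i+Bu_i,\qquad u_i=K\sum_{k\in\mathcal N_i(t)}w_{ik}(t)(x_k-x_i),\tag{2}$$
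where $x_i\in\mathbb R^d$, $u_i\in\mathbb R^p$, $B\neq0$, and $(A,B)$ is stabilizable. As in [1], the gain $K$ does not depend on the network. The agents are called *neutrally stable* if $e^{At}$ is bounded on $t\ge0$ and $A$ is not Hurwitz. They are called *unstable* if $e^{At}$ is unbounded. Thus harmonic oscillators are neutrally stable and double integrators are unstable.

Let $\delta_i=x_i-N^{-1}\sum_kx_k$, and let $x,u,\delta$ be the stacked vectors. For $Q=Q^T>0$, the cost is $J=J_x+J_u$ with
$$J_x=\frac1N\sum_{i,k}\int_0^\infty(x_k-x_i)^TQ(x_k-x_i)\,dt=2\sum_i\int_0^\infty\delta_i^TQ\delta_i\,dt,\qquad J_u=\int_0^\infty\|u\|^2dt.\tag{3}$$

**Definition 1.** A *weight law* is any rule that assigns weight functions to each initial state and each topology signal. It is *causal* if the weights on $[0,t)$ are determined by $x(0)$ and the topologies on $[0,t)$. It *guarantees the factor* $\rho$ if $\delta(t)\to0$ and $J\le\rho\|\delta(0)\|^2$ for all $x(0)$.

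**Definition 2.** For a given $K$, $\rho_f(N)$ is the infimum of the factors that a weight law can guarantee on all fixed connected topologies with $N$ agents. The corresponding infimum for causal laws on all switching topologies with dwell time $T_d$ is $\rho_s(N)$. Clearly $\rho_f\le\rho_s$.

**Remark 1.** The term $J_x$ is the index of [1]. On its own, it can be bounded by $C\|\delta(0)\|^2$ by taking sufficiently large constant weights and the gain of Section III. The energy term makes the choice of weights a real tradeoff.

## III. Guaranteed-cost consensualization criteria and their optimality

This section first constructs a local weight law and bounds its cost. It then proves lower bounds for arbitrary weight laws.

### A. A ramp law with restarts

Fix $\gamma>0$. By stabilizability, there is $R=R^T>0$ with
$$RA+A^TR-\gamma RBB^TR+2Q\le0.\tag{4}$$
In this subsection, $K=B^TR$. Let $s_{ik}=1/(2\max\{d_i,d_k\})$. Given a continuous rate $\beta(t)\ge1$ and a cap $\bar w\in(0,\infty]$, let the weight of each present edge obey
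$$\dot w_{ik}=\begin{cases}\beta(t)w_{ik}+s_{ik},&w_{ik}<\bar w s_{ik},\\0,&\text{otherwise.}\end{cases}\tag{5}$$
Every weight starts from zero at $t=0$ and whenever its edge is added.

Put $y_i=K\delta_i$ and $S=B^TRB$, and let $S^+$ be the pseudoinverse of $S$. Define
$$V=\sum_i\delta_i^TR\delta_i,\qquad Y=\sum_iy_i^TS^+y_i,\qquad E=y^T(L_w\otimes I_p)y=-y^Tu.$$
Let $\varepsilon=\lambda_{\min}(Q)/\lambda_{\max}(R)$ and $a=\gamma\lambda_{\max}(S)$. Then $\gamma\|y\|^2\le aV$, $Y\le CV$ and $E\ge\lambda_2\|y\|^2$.

**Lemma 1.** Under (5),
$$\dot V\le-2\varepsilon V+\gamma\|y\|^2-2E,\tag{6}$$
$$\dot Y\le C\sqrt{YV}-2E,\tag{7}$$
$$J\le C\int_0^\infty(\beta E+V)\,dt.\tag{8}$$

*Proof.* Since $\sum_iu_i=0$, one has $\dot\delta_i=A\delta_i+Bu_i$, and (4) gives (6). Moreover, $\dot y_i=r_i+Su_i$ with $\|r\|\le C\sqrt V$. All $y_i$ and $u_i$ lie in the range of $B^T$, on which $S$ is positive definite. This gives (7), and also $u_i^TSu_i\ge c\|u_i\|^2$.

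The Laplacian $L_s$ with weights $s_{ik}$ has diagonal entries at most $1/2$, so $L_s\le I_N$. Between switches, $\dot L_w\le\beta L_w+I_N$, and therefore
$$\dot E\le\beta E+\|y\|^2-2\sum_iu_i^T(r_i+Su_i)\le\beta E+CV-c\|u\|^2.$$
At a switch, $E$ cannot increase, because new edges have zero weight. Since $E(0)=0$ and $E\ge0$, integration bounds $J_u$ as in (8). Finally, $J_x\le C\int_0^\infty V\,dt$. ∎

**Theorem 1.** Let the agents be neutrally stable and the topology be fixed. With $\beta(t)=1+t$ and any $\bar w\in[2\gamma N^3,\infty]$, law (5) guarantees the factor $C\sqrt{\ln N}$.

*Proof.* Here $L_w=\omega(t)L_s$, where $\omega(0)=0$ and $\dot\omega=\beta\omega+1$ until $\omega=\bar w$. An orthogonal transformation splits $\delta$ into modes
$$\dot\xi=(A-\lambda\omega BK)\xi,$$
where $\lambda$ runs over the nonzero eigenvalues of $L_s$. By (1), $\lambda\ge1/(2N^3)$. The functions $V$ and $E$ are the sums of $V_\lambda=\xi^TR\xi$ and $E_\lambda=\lambda\omega\|K\xi\|^2$, and (6) holds for each mode.

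Let $t_\lambda$ be the first time at which $\lambda\omega=\gamma$. The cap is not reached earlier. Since $\omega(t)\ge e^{(t^2-1)/2}$ for $1\le t\le t_\lambda$, one has $t_\lambda\le C\sqrt{\ln N}$. Also,
$$\int_0^{t_\lambda}\lambda\omega\,dt\le\int_0^{t_\lambda}\lambda\beta\omega\,dt\le\int_0^{t_\lambda}\lambda\dot\omega\,dt=\gamma.$$
As $e^{At}$ is bounded, Gronwall's inequality gives $\|\xi\|\le C\|\xi(0)\|$ on $[0,t_\lambda]$. Hence
$$\int_0^{t_\lambda}(\beta E_\lambda+V_\lambda)\,dt\le C(1+t_\lambda)\|\xi(0)\|^2.$$

For $t\ge t_\lambda$, one has $\dot V_\lambda\le-2\varepsilon V_\lambda-E_\lambda$. Thus $V_\lambda$ decays exponentially and $\frac d{dt}(\beta V_\lambda)\le V_\lambda-\beta E_\lambda$. The integral over $[t_\lambda,\infty)$ therefore has the same bound. Summing over the modes and using (8) completes the proof. ∎

**Theorem 2.** For any stabilizable agents, the following hold on all switching topologies with dwell time $T_d$.

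(i) There are $c,C$ such that law (5), with constant $\beta$ and $\bar w=e^\beta$, guarantees the factor $C\beta$ whenever $N\le e^{c\beta}$.

(ii) For any $\kappa>0$, law (5) with $\beta(t)=e^{\kappa t}$ and $\bar w=\infty$ guarantees the factor $C(\ln N)^{1+a/\kappa}$ for every $N$.

*Proof.* Put $\kappa=0$ in case (i), so that $\dot\beta=\kappa\beta$ in both cases. Fix a constant $\Lambda\ge\gamma$ with $\Lambda\|y\|^2\ge Y$. Choose $C_1\ge1$ such that $z^{C_1e^{-\kappa}}\ge1+2\Lambda z^3$ for all $z\ge3$. Define
$$h(t)=\frac{C_1\ln(N\beta(t))}{\beta(t)},\qquad h_0=\min\{1,T_d\}\min\Big\{\frac15,\frac\varepsilon a\Big\}.$$
For a large constant $C_2$, the inequality $\beta\ge C_2\ln N$ implies $h\le h_0$ and $e^\beta\ge2\Lambda\beta N^3$. In case (i), take $c=1/C_2$ and $T=1$. In case (ii), take $T=\max\{1,\kappa^{-1}\ln(C_2\ln N)\}$. Then $\beta(t)\ge C_2\ln N$ for $t\ge T$. It suffices to prove that $V\to0$ and $J\le C\beta(T)e^{aT}V(0)$.

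*Step 1: the interval $[0,T]$.* By (6), $V(t)\le e^{at}V(0)$ and $2\int_0^TE\,dt\le e^{aT}V(0)$. So this interval contributes at most $C\beta(T)e^{aT}V(0)$ to (8).

*Step 2: decay of $V$.* Let $t\ge T$, and suppose that the topology is constant on $[s-h(t),s]\subset[t-1,t]$. There $\beta\ge\beta_-:=e^{-\kappa}\beta(t)$ and $s_{ik}\ge1/(2N)$. By (5) and (1),
$$\lambda_2(s)\ge\frac1{2N^3}\min\Big\{\bar w,\frac{e^{\beta_-h(t)}-1}{\beta_-}\Big\}\ge\Lambda\beta(t).\tag{9}$$
Taking $s=t$ shows that $\dot V\le-2\varepsilon V$, except within time $h_0$ after a switch. The exceptional times in $[T,t]$ have measure at most $h_0(2+(t-T)/T_d)$, and there $\dot V\le(a-2\varepsilon)V$. Consequently,
$$V(t)\le CV(T)e^{-\varepsilon(t-T)},\qquad t\ge T.\tag{10}$$

*Step 3: the remaining energy.* Let $t\ge T+1$ and $h=h(t)$. The interval $[t-4h,t]$ contains at most one switch. Hence (9) holds on a subinterval of length $h$, where $E\ge\beta(t)Y$. By (7), the derivative of $\sqrt Y$ is at most $C\sqrt V-\beta(t)\sqrt Y$ on this subinterval and at most $C\sqrt V$ elsewhere. Therefore
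$$\sqrt{Y(t)}\le C\big(e^{-\beta(t)h}+h\big)\max_{[t-1,t]}\sqrt V\le C\,\frac{\ln(N\beta(t))}{\beta(t)}\max_{[t-1,t]}\sqrt V.$$
Since $h(T)\le1$, one has $\ln(N\beta(t))\le\beta(T)+\kappa(t-T)$. Using (10), and $Y\le CV$ on $[T,T+1]$, one obtains
$$\int_T^\infty\beta\sqrt{YV}\,dt\le C\beta(T)V(T).$$
Finally, (7) gives $\frac d{dt}(\beta Y)\le C\beta\sqrt{YV}-2\beta E$. Thus $\int_T^\infty\beta E\,dt\le C\beta(T)V(T)$. Together with (8), (10) and Step 1, this proves the claim. ∎

**Remark 2.** Theorem 1 with $\bar w=\infty$ and Theorem 2(ii) are completely distributed. An edge uses only the elapsed time and the degrees of its endpoints. In these two designs the weights are not bounded, although the control energy is finite. In Theorem 2(i) they are bounded, and $\beta$ can be set from a cost budget and the dwell time. Restarting new links from zero is what prevents upward jumps of $E$.

### B. Lower bounds for arbitrary weight laws

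From now on, $K$ is arbitrary and $A$ is not Hurwitz. The idea is that an oscillating state profile obstructs transport along a path. Oscillations on $n$ nested scales must essentially be removed one scale at a time. This takes motion of order $n$, although the profile has amplitude only of order $\sqrt n$.

*Growth of the free dynamics.* Let $\alpha\ge0$ be the largest real part of an eigenvalue of $A$. Let $v_1,\dots,v_m$ be a longest Jordan chain among the eigenvalues with this real part, with $v_1$ an eigenvector. Put $g(t)=(1+t)^{m-1}e^{\alpha t}$. Then $g$ is nondecreasing and $\|e^{At}\|\le Cg(t)$. For neutrally stable agents $g\equiv1$, and for unstable agents $g(t)\ge c(1+t)$.

Take the chain real if its eigenvalue is real, and let $v_*=\operatorname{Re}v_m$. Spectral projection shows that $\|e^{At}v_*\|\ge cg(t)$. If $Kv_1\ne0$, choose a basis $\psi_1,\dots,\psi_p$ of $\mathbb R^p$ outside the proper subspace $\{\psi:\psi^TKv_1=0\}$. Then
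$$\|\psi_l^TKe^{At}\|\ge cg(t),\qquad t\ge0,\quad l=1,\dots,p.\tag{11}$$
For large $t$, this follows by applying the row vector to $v_m$. On bounded intervals, it follows from the invertibility of $e^{At}$.

*A multiscale profile.* Let $M=8d$, let $n,b\ge1$ be integers, and put $\ell_j=bM^j$. Consider a segment of $\ell_n$ consecutive agents on a path, numbered $1,\dots,\ell_n$. For $0\le j\le n$, partition it into consecutive *blocks of level $j$*, each with $\ell_j$ agents. A block of positive level has $M$ children.

Label the top block by $0\in\mathbb Z^d$. A block of positive level with label $v$ is *active* if $\|v\|<2\sqrt n$. Split its children into $d$ consecutive groups of eight, and label those in the $k$th group alternately by $v+e_k$ and $v-e_k$. The children of an inactive block keep its label. Let $\phi_i$ be the label of the level-zero block that contains $i$.

Then $\sum_i\phi_i=0$ and $\|\phi_i\|\le3\sqrt n$. Each level raises the mean squared label by at most one, so the mean of $\|\phi_i\|^2$ is at most $n$. By Markov's inequality, the active blocks of any positive level cover at least $3/4$ of the segment.

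Let $\Phi_z=\sum_{i\le z}\phi_i$. Each active block of level $j$ adds to $\Phi$ a triangular wave that vanishes outside the block and has one norm at most $\ell_{j-1}$. Hence $\|\Phi_z\|\le\ell_n$. Moreover, let $I=\{z_0+1,\dots,z_0+\ell_j\}$ be active and $\ell=\ell_{j-1}$. On the $k$th group of children of $I$,
$$\Phi_z=(\text{affine in }z)+e_k\operatorname{dist}(z-z_0,2\ell\mathbb Z)+\varrho_z,\qquad\|\varrho_z\|_1\le\ell/7,\tag{12}$$
where $\varrho_z$ collects the waves of lower levels.

*Fluxes.* Let $q_z=w_{z,z+1}K(x_{z+1}-x_z)$ for $0\le z\le\ell_n$, with $q_z=0$ if the edge is absent. Then $u_i=q_i-q_{i-1}$. The partial sums $X_z=\sum_{i=1}^zx_i$ satisfy
$$X_z(t)=e^{At}X_z(0)+D_z(t)-D_0(t),\qquad D_z(t)=\int_0^te^{A(t-s)}Bq_z(s)\,ds.\tag{13}$$
Write
$$H_T=\int_0^Tg^{-2}dt,\qquad\mathcal U=\frac1{\ell_n}\sum_{i=1}^{\ell_n}\int_0^T\|u_i\|^2dt.$$

**Lemma 2.** Suppose $Kv_1\ne0$. There are constants $c_0\in(0,1]$ and $n_0$ with the following property. Let $n\ge n_0$, $b\ge1$ and $1\le T\le\sqrt n$. Let the path be fixed on $[0,T)$, with arbitrary weights. Assume that, for some $\bar v\in\mathbb R^d$,
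$$\max_z\|X_z(0)-\Phi_z-z\bar v\|_1\le nb,\qquad H_T\,\mathcal U\le c_0n^2.\tag{14}$$
Then $\int_0^T\|q_z\|\,dt\le\ell_n$ for some $z\in\{1,\dots,\ell_n\}$.

*Proof.* Let $u_z^*(t)$ be the largest average of $\|u_i(t)\|$ over a block containing $z$. Doob's $L^2$ maximal inequality for nested partitions [17] gives
$$\sum_z(u_z^*)^2\le4\sum_z\|u_z\|^2.\tag{15}$$

*Step 1: oscillation limits the flux.* Call a block $I$ *closed* at time $t$ if none of the $p$ sequences $(\psi_l^TKx_i(t))_{i\in I}$ is weakly monotone. Each sequence then has a strict rise and a strict fall. Since the weights are nonnegative, $\psi_l^Tq_z$ is nonnegative on one edge inside $I$ and nonpositive on another. Its values for $z\in I$ differ by at most $\sum_{i\in I}|\psi_l^Tu_i|$. As the $\psi_l$ form a basis, a closed block satisfies
$$\|q_z\|\le C\sum_{i\in I}\|u_i\|\le C|I|\,u_z^*,\qquad z\in I.\tag{16}$$
Let $\tau_I\in[0,\infty]$ be the first time at which $I$ is not closed. If finite, it is attained, because the states are continuous.

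Suppose that some block of level at most $n/2$ has $\tau_I>T$. Since $H_T\ge g(1)^{-2}$, (14) gives $\mathcal U\le Cn^2$. For $z\in I$ and large $n$, (16) then yields
$$\int_0^T\|q_z\|\,dt\le C\sqrt{|I|\,T\ell_n\,\mathcal U}\le C\ell_nM^{-n/4}n^{5/4}\le\ell_n,$$
as required. It remains to rule out the case in which $\tau_I\le T$ for all blocks of level at most $n/2$.

*Step 2: opening a block needs flux on many edges.* Let $I$ be active, of level $j\in[n/4,n/2]$. Put $\tau=\tau_I$ and $\ell=\ell_{j-1}$. For some $l$, the function $z\mapsto\psi_l^TKX_z(\tau)$ is convex or concave on $I$. Let $\varphi=\psi_l^TKe^{A\tau}$, and choose $k$ to maximize $|\varphi e_k|$.

For large $n$, one has $\ell/7+nb\le\ell/6$. By (12)–(14), on the $k$th group of children of $I$,
$$\frac{\psi_l^TKX_z(\tau)}{\ell\,\varphi e_k}-(\text{affine in }z)=\frac{\operatorname{dist}(z-z_0,2\ell\mathbb Z)}{\ell}+\frac{\psi_l^TKD_z(\tau)}{\ell\,\varphi e_k}+\varrho_z',\qquad|\varrho_z'|\le\frac16.$$
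Consider the four windows
$$|z-z_0-(8(k-1)+\iota)\ell|\le\ell/4,\qquad\iota=1,2,3,4.$$
The first term on the right is at least $3/4$ in windows 1 and 3, and at most $1/4$ in windows 2 and 4. Suppose that each window had a point where the second term is smaller than $1/12$ in modulus. At these points the left side would be alternately above and below $1/2$. This is impossible for a convex or concave function.

So the second term has modulus at least $1/12$ throughout one window. By (11), at least $|I|/(4M)$ points $z\in I$ satisfy
$$\int_0^{\tau}g(\tau-s)\|q_z(s)\|\,ds\ge c_1\ell_j\,g(\tau),\tag{17}$$
with a constant $c_1>0$.

For each $z$, count the levels $j\in[n/4,n/2]$ for which the block containing $z$ is active and (17) holds. Call this number $\nu_z$. For large $n$,
$$\frac1{\ell_n}\sum_z\nu_z\ge\Big(\frac n4-1\Big)\frac34\cdot\frac1{4M}\ge cn.\tag{18}$$

*Step 3: different scales need separate effort.* Fix $z$, and let $\tau_j$ be the opening time of its level-$j$ block. For a counted level, split the integral in (17) at $\lfloor\tau_j\rfloor$. Call $j$ *late* if the second part is at least half of the right side of (17), and *early* otherwise.

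For a late level, $g(\tau_j-s)\le g(1)$ on the second part, and $g(s)\le g(\tau_j)$. Hence
$$\int_0^{\tau_j}\frac{\|q_z(s)\|}{\ell_j\,g(s)}\,ds\ge c.$$
At a given time $s$, apply (16) to the smallest counted level with $\tau_j>s$. Since the $\ell_j$ grow geometrically, the sum of $\|q_z(s)\|/\ell_j$ over all counted levels with $\tau_j>s$ is at most $Cu_z^*(s)$. Thus there are at most $C\int_0^Tu_z^*/g\,ds$ late levels.

Now consider the early levels with a given value $r=\lfloor\tau_j\rfloor$, which must lie in $[1,T]$. Let $j_0$ be the smallest of them. Its block is closed on $[0,r)$. With $U_z=\int_0^Tu_z^*\,ds$, each of these levels satisfies
$$\tfrac12c_1\ell_j\le\int_0^r\|q_z\|\,ds\le C\ell_{j_0}U_z.$$
There are therefore at most $C\ln(2+U_z)$ of them. Altogether,
$$\nu_z\le C\int_0^T\frac{u_z^*}{g}\,ds+CT\ln(2+U_z).$$
Average over $z$, using (15) and the Cauchy–Schwarz and Jensen inequalities:
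$$\frac1{\ell_n}\sum_z\nu_z\le C\sqrt{H_T\,\mathcal U}+CT\ln\big(2+2\sqrt{T\,\mathcal U}\big)\le C\sqrt{c_0}\,n+C\sqrt n\ln n.$$
This contradicts (18) if $c_0$ is small and $n_0$ is large. ∎

**Theorem 3.** Fix any $K$. For every sufficiently large $N$, there is an initial state on the path with $N$ agents such that $\delta(0)\neq0$ and every choice of weights gives
$$J\ge c\,\|\delta(0)\|^2\times\begin{cases}\sqrt{\ln N},&\text{for neutrally stable agents,}\\ \ln N,&\text{for unstable agents.}\end{cases}$$

*Proof.* Suppose first that $Kv_1=0$. Start one agent at a nonzero vector in the span of $\operatorname{Re}v_1$ and $\operatorname{Im}v_1$, and the others at zero. Then $u\equiv0$ and the disagreement does not decay, so $J=\infty$.

Now let $Kv_1\ne0$. Take $b=1$ and the largest $n$ with $3M^n\le N$, so that $n\ge c\ln N$. Start the first $\ell_n$ agents at $\sqrt n\,v_*$, the next $\ell_n$ at the profile $\phi$, and the next $\ell_n$ at $-\sqrt n\,v_*$. Start all others at zero. The states sum to zero, so $\delta=x$, and $\|x(0)\|^2\le Cn\ell_n$.

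Apply Lemma 2 to the middle segment with $T=\sqrt n$. If the energy condition in (14) fails, then $J_u\ge c_0n^2\ell_n/H_T$. Otherwise, some edge $z$ has $\int_0^T\|q_z\|\,dt\le\ell_n$. The sum of all states to the left of this edge equals
$$e^{At}\big(\ell_n\sqrt n\,v_*+\Phi_z\big)+D_z(t).$$
For $t\le T$, its norm is at least $\ell_ng(t)(c\sqrt n-C)$. The sum has at most $2\ell_n$ terms, so $\|x(t)\|^2\ge cn\ell_ng(t)^2$ for large $n$. In both cases,
$$\frac{J}{\|\delta(0)\|^2}\ge c\min\Big\{\frac n{H_T},\ \int_0^Tg^2dt\Big\}.$$
If $g\equiv1$, both entries equal $\sqrt n$. If $g(t)\ge c(1+t)$, then $H_T\le C$ and the second entry is at least $cn^{3/2}$. ∎

The next theorem shows that switching nearly squares the optimal cost of first-order agents. Rewiring lets the same agents form a new obstruction in each dwell interval.

**Theorem 4.** Let $d=p=1$, $A=0$ and $B=1$, and fix any $K$ and $T_d$. For every sufficiently large $N$ and every causal weight law, there are an initial state with $\delta(0)\ne0$ and a switching sequence of paths with dwell time $T_d$ such that
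$$J\ge c\,\frac{\ln N}{\ln\ln N}\,\|\delta(0)\|^2.$$

*Proof.* If $K\le0$, the disagreement cannot decrease and $J=\infty$. Otherwise, absorb $K$ into the weights. Let $T=\max\{1,T_d\}$, let $n\geq T^2$ be large, and put $h=\lceil3\sqrt n\rceil\le4\sqrt n$. Let $\phi_1,\dots,\phi_{8^n}$ be the profile with $b=1$.

*Step 1: a nested arrangement.* Define words $W_r$ of length $k_r$ in the letters $+$ and $-$. Start with $W_0=(+)^h(-)^h$. Let $W_{r+1}$ be the concatenation, over $j=1,\dots,8^n$, of the *cells*
$$W_r\ (+)^{k_r(1+\phi_j/h)}\ W_r\ (-)^{k_r(1-\phi_j/h)}\ W_r.$$
Since $h$ divides $k_r$, the exponents are integers in $[0,2k_r]$. Every $W_r$ has equally many letters of each sign. The $j$th cell has length $5k_r$ and mean sign $2\phi_j/(5h)$. The displayed copies of $W_r$ fill $3/5$ of $W_{r+1}$.

Put $r_*=\lceil2\ln n\rceil+1$ and $k=k_{r_*}$. The copies of $W_1$ fill a fraction $(3/5)^{r_*-1}\le1/n$ of $W_{r_*}$. Since $\ln k\le Cn\ln n$, one can choose $n\ge c\ln N/\ln\ln N$ with $N':=k^2\le N$.

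Give $N'/2$ agents the permanent sign $\theta_i=1$ and $N'/2$ agents the sign $\theta_i=-1$. Give the others $\theta_i=0$. Let $x_i(0)=\theta_i$. Then $\delta=x$, the states remain in $[-1,1]$, and $\|x\|$ is nonincreasing. Put
$$\chi(t)=\frac1{N'}\sum_i\theta_ix_i(t),$$
so that $\chi(0)=1$ and $\|x\|^2\ge N'\chi^2$.

Divide time into rounds of length $T$. At the start of a round with $\chi\ge1/2$, sort the agents of each nonzero sign by their current states. Deal them cyclically into $k/2$ groups of $k$ agents. By telescoping, the state sums of groups of the same sign differ by at most $2$. Write the mean states of the two signs as $\bar v\pm\chi$. Each group sum is then within $2$ of the corresponding $k(\bar v\pm\chi)$.

Replace the letters of $W_{r_*}$ by distinct groups of the matching sign, and append the agents with $\theta_i=0$. This order defines the path for the round. By causality, the procedure defines a switching signal inductively. Once a round ends with $\chi<1/2$, keep the path fixed.

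*Step 2: barriers.* Fix a round. A *barrier* $\Omega$ is the segment that corresponds to a copy of some $W_r$, $1\le r\le r_*$, in the recursion. It has $8^n$ cells of $b=5k_{r-1}k$ agents. Number its agents from one, and let $\Phi$ refer to the profile with this $b$.

At the start of the round, $|X_z-z\bar v-\chi\sum_{i\le z}\theta_i|\le4k\le b$. Indeed, there are at most $k$ complete groups, each contributing at most $2$, and one incomplete group, contributing at most $2k$. Also, $\sum_{i\le z}\theta_i$ equals $2\Phi_z/(5h)$ at the ends of cells and differs from it by at most $2b$ elsewhere. Hence
$$|X_z-z\bar v-\eta\Phi_z|\le3b,\qquad\eta=\frac{2\chi}{5h}\in\Big[\frac1{5h},1\Big].$$
Since $15h\le n$ for large $n$, the trajectory $x/\eta$ satisfies the first condition in (14).

Call $\Omega$ *cold* if its agents spend energy at most $c_2n|\Omega|$ during the round, where $c_2=c_0/(400T)$. Call it *hot* otherwise. On a cold barrier, $x/\eta$ also satisfies the second condition in (14).

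Let $F_z$ be the integral of $q_z$ over the round. The change of state $z$ is $\Delta x_z=F_z-F_{z-1}$, and $|\Delta x_z|\le2$. By Lemma 2, a cold barrier has an edge with $|F_z|\le|\Omega|$. So the values $F^-,F^+$ on its two boundary edges have modulus at most $3|\Omega|$, and
$$\Psi(\Omega):=\Big|\sum_{i\in\Omega}\theta_i\Delta x_i\Big|+|F^-|+|F^+|\le8|\Omega|.\tag{19}$$

*Step 3: progress in one round.* Let $Z$ be the union of all hot barriers and all barriers with $r=1$. We show by induction on $r$ that every cold barrier satisfies
$$\Psi(\Omega)\le20\,|Z\cap\Omega|.\tag{20}$$
If $r=1$, or if all immediate sub-barriers are hot, then $|Z\cap\Omega|\ge\frac35|\Omega|$ and (19) suffices.

Otherwise, remove the cold immediate sub-barriers and consider the gaps that remain. The word $W_r$ begins and ends with a copy of $W_{r-1}$. So a nonempty gap with no hot sub-barrier is a run of one sign between two cold sub-barriers. Its contribution to the sum in $\Psi(\Omega)$ telescopes, and is bounded by the adjacent boundary terms of these two sub-barriers.

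Any other gap is at most five times as long as the hot sub-barriers in it, since each run is at most twice as long as a sub-barrier. Such a gap contributes at most twice its length to the sum. If it lies at an end of $\Omega$, the boundary term of $\Omega$ there exceeds that of the adjacent cold sub-barrier by at most twice the length of the gap.

Each boundary term of a cold sub-barrier is used at most once. Summing over the immediate sub-barriers $\Omega'$ therefore gives
$$\Psi(\Omega)\le\sum_{\Omega'\text{ cold}}\Psi(\Omega')+20\sum_{\Omega'\text{ hot}}|\Omega'|,$$
which proves (20).

Let $J_{\rm round}$ be the control energy of the round. The maximal hot barriers are disjoint, so $|Z|\le N'/n+J_{\rm round}/(c_2n)$. If the top barrier is cold, apply (20) to it. If it is hot, use $|\Delta x_i|\le2$ and $|Z|=N'$. In both cases,
$$|\Delta\chi|\le\frac{20|Z|}{N'}\le\frac Cn\Big(1+\frac{J_{\rm round}}{N'}\Big).\tag{21}$$

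*Step 4: summation.* Each round that ends with $\chi\ge1/2$ contributes at least $cN'$ to $J_x$. If all rounds do so, then $J=\infty$. Otherwise, let round $\nu$ be the first that ends with $\chi<1/2$. Summing (21) gives $\nu+J_u/N'\ge cn$, while $J_x\ge c(\nu-1)N'$. Hence $J\ge cnN'=cn\|\delta(0)\|^2$ for large $n$. ∎

Combining Theorems 1–4, with $\beta$ proportional to $\ln N$ in Theorem 2(i), gives the main conclusion.

**Corollary 1.** Let $K=B^TR$ with $R$ from (4), fix $T_d$, and let $N$ be sufficiently large.

(i) For neutrally stable agents, $c\sqrt{\ln N}\le\rho_f(N)\le C\sqrt{\ln N}$ and $\rho_s(N)\le C\ln N$.

(ii) For single integrators, $\rho_s(N)\ge c\ln N/\ln\ln N$.

(iii) For unstable agents, $c\ln N\le\rho_f(N)\le\rho_s(N)\le C\ln N$.

No other gain that is independent of $N$ escapes these lower bounds. For Hurwitz agents, zero weights already give a bounded factor.

The following comparison shows the size of the improvement over the usual weights.

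**Proposition 1.** Let $A$ be non-Hurwitz and fix any $K$. On the path, any factor guaranteed by constant weights chosen independently of $x(0)$ is at least $cN$. The same holds for the law of [1], namely $\dot w_{ik}=\|K(x_k-x_i)\|^2$ with $w_{ik}(0)=1$.

*Proof.* If $K=0$ or a weight vanishes, no finite factor exists. Otherwise, a mode $\dot\xi=(A-\lambda BK)\xi$ costs $J_\lambda=\int_0^\infty(2\xi^TQ\xi+\lambda^2\|K\xi\|^2)\,dt$. Let $\psi^*$ be a left eigenvector of $A$ whose eigenvalue has nonnegative real part. Then
$$\frac d{dt}|\psi^*\xi|^2\ge-C\lambda\|\xi\|^2,\qquad\frac d{dt}\|K\xi\|^2\ge-\frac C\lambda\big(\|\xi\|^2+\lambda^2\|K\xi\|^2\big).$$
If $\xi\to0$, integration gives $J_\lambda\ge c|\psi^*\xi(0)|^2/\lambda$ and $J_\lambda\ge c\lambda\|K\xi(0)\|^2$. The factor is thus at least $c\max\{1/\lambda_2,\lambda_N\}\ge c\sqrt{\lambda_N/\lambda_2}$. A path with largest weight $w_{\max}$ has $\lambda_N\ge2w_{\max}$ and $\lambda_2\le\pi^2w_{\max}/N^2$. This proves the first claim.

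For the adaptive law, start from $\eta x(0)$ and let $\eta\to0$. On bounded intervals, $x/\eta$ and $u/\eta$ converge uniformly to the state and input for unit weights. So any cost bound $J\le\rho\|\delta(0)\|^2$ for this law also holds for unit weights. These then achieve consensus, since the system is linear time-invariant with finite cost. ∎

**Remark 3.** Corollary 1 determines how many agents a large cost budget $\rho$ can serve on all fixed connected topologies. The number is $e^{\Theta(\rho^2)}$ for neutrally stable agents and $e^{\Theta(\rho)}$ for unstable agents. With constant weights, it is only $O(\rho)$.

## IV. Extensions to Lipschitz nonlinear agents

Consider the protocol in (2) for the agents
$$\dot x_i=Ax_i+f(x_i)+Bu_i,\qquad\|f(v)-f(v')\|\le\mu\|v-v'\|,\tag{22}$$
where $\mu>0$.

**Theorem 5.** Suppose that $\gamma>0$ and $P=P^T>0$ satisfy
$$PA+A^TP-P(\gamma BB^T-I)P+2Q+\mu^2I\le0.\tag{23}$$
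With $K=B^TP$ and $a=\gamma\lambda_{\max}(B^TPB)$, both parts of Theorem 2 hold for (22), uniformly in $f$. Conversely, suppose that $e^{(A+\mu I)t}$ is unbounded on $t\ge0$. Then, for any fixed $K$ and large $N$, any factor guaranteed for all such $f$ is at least $c\ln N$, even on a fixed path.

*Proof.* Let $\tilde f_i=f(x_i)-N^{-1}\sum_kf(x_k)$, so that $\dot\delta_i=A\delta_i+\tilde f_i+Bu_i$. As in [1],
$$\|\tilde f\|^2=\frac1{2N}\sum_{i,k}\|f(x_i)-f(x_k)\|^2\le\mu^2\|\delta\|^2.$$
Thus $2\sum_i\delta_i^TP\tilde f_i\le\sum_i\delta_i^T(P^2+\mu^2I)\delta_i$, and (23) gives (6) with $P$ in place of $R$. The drift $r_i=K(A\delta_i+\tilde f_i)$ still satisfies $\|r\|\le C\sqrt V$, so (7) and (8) also hold. The proof of Theorem 2 uses the dynamics only through (6)–(8). For the converse, take $f(v)=\mu v$ and apply Theorem 3 to $A+\mu I$. ∎

**Remark 4.** Inequality (23) is the criterion of [1, Theorem 2]. Whenever it is feasible and $A$ is not Hurwitz, the optimal cost over the Lipschitz class has order $\ln N$, for fixed and switching topologies alike.

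## V. Numerical examples

The values below are evaluations of proved bounds.

**Example 1 (Linear case).** Let $A=0$, $B=K=1$ and $Q=1/2$. The complete graph with weights $1/N$ gives the factor $1$.

Consider a path with $N=10^4$. With constant weights, a mode has the factor $(\lambda+1/\lambda)/2$. By the eigenvalue estimates in Proposition 1, every constant weighting has a factor of at least $N/(\sqrt2\pi)>2250$.

Now use (5) with $\beta=11$ and $\bar w=N^2$, and normalize $\|\delta(0)\|=1$. The cap is reached at time $\ln(1+11N^2)/11<1.9$. After that, $\lambda_2=N^2\sin^2(\pi/(2N))\ge1$. Hence $J_x\le1.9+0.5=2.4$. Here $\dot E\le\beta E+\|\delta\|^2-2\|u\|^2$ and $\int_0^\infty E\,dt=1/2$, so $J_u\le\beta/4+J_x/2\le3.95$. The guaranteed factor is below $6.4$.

**Example 2 (Lipschitz nonlinear case).** Let $\dot x_i=f(x_i)+u_i$ be scalar, with $\mu=1$ and $Q=1/2$. Inequality (23) holds with $P=1$ and $\gamma=3$, so $a=3$. With $\kappa=30$, law (5) guarantees $C(\ln N)^{1.1}$ without knowledge of $N$ or $T_d$.

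For $f(v)=v$, no weight law improves on order $\ln N$ on paths. For this $f$, unit weights with $K=1$ leave an unstable mode on every path with $N\ge4$. By the scaling argument in Proposition 1, the law of [1] then guarantees no finite factor.

## VI. Conclusions

With symmetric nonnegative weights and a gain matrix independent of $N$, weight adaptation cannot give non-Hurwitz agents the size-independent cost of the complete graph on all connected topologies. It can reduce the worst-case cost from at least order $N$ to order $\sqrt{\ln N}$ for neutrally stable agents on fixed topologies, and to order $\ln N$ for unstable agents on fixed or dwell-time switching topologies. Both orders are optimal and are attained by a local ramp law, which in the second case is tuned with bounds on $N$ and the dwell time.

Under switching, the order for single integrators is determined only up to a factor $\ln\ln N$. For other neutrally stable agents it lies between $\sqrt{\ln N}$ and $\ln N$. The lower bounds do not cover asymmetric weights, gain matrices redesigned for each $N$, or dynamic protocols outside the form (2).
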